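# Sharp constants in the maximization of globally convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Klee and Larman showed that, under suitable boundedness assumptions, a function that is convex on widely separated triples can be maximized near the extreme points of its domain. The meaning of "near" is governed by a constant ρ(E) of the normed space E, which they estimated for the Euclidean norm and the max norm. We find this constant exactly for both norms in every dimension d ≥ 2. In the Euclidean case its square is d + 1 for even d, and the regular simplex is extremal. For odd d its square is slightly larger than d + ½, and the regular simplex is not extremal. We also prove their maximum theorem, under the same hypotheses, with half the distance, which is the optimal constant.

**Key words.** convex, quasiconvex, maximum, extreme point, simplex, sharp constant

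**AMS subject classifications.** 52A20, 52A40, 52A21, 90C26

**Introduction.** To maximize a convex function over a compact convex set in finite dimensions, one need only inspect the extreme points. An objective function that comes from a model may be convex only above some scale δ > 0. One must then inspect a neighborhood of the extreme points, and it is natural to ask how large that neighborhood has to be.

We use the framework of Hu, Klee and Larman [HKL]. A *body* in a finite-dimensional normed space E is a closed convex set with nonempty interior that contains no line. A real function φ on a body C is *midpoint δ-convex* if

$$\varphi\big(\tfrac12(x+z)\big)\le \tfrac12\varphi(x)+\tfrac12\varphi(z)\qquad\text{whenever } x,z\in C,\ \|x-z\|\ge\delta .$$

It is *midpoint δ-quasiconvex* if this holds with max{φ(x), φ(z)} on the right. For c ∈ C, let ξ(C,c) be the distance from c to the set of extreme points, and let

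$$\mu(C,c)=\max\{\|u\|:\ c\pm u\in C\}.$$

Let ρ(C) be the supremum of ξ(C,c)/μ(C,c) over the nonextreme points c, and let ρ(E) be the supremum of ρ(C) over the bodies in E. Consider two alternative hypotheses:

(a) C is compact and φ is midpoint δ-quasiconvex;

(b) φ is midpoint δ-convex and is bounded above on every ray in C.

Theorem 4.3 of [HKL] says that under either one, each value of φ is equaled or exceeded within distance δρ(C) of an extreme point. To make this explicit one needs ρ(E). Write $\mathbb R^d_\infty$ and $\mathbb R^d_2$ for d-space with the max norm and the Euclidean norm. For d ≥ 2, the estimates in [HKL, 5.6 and 5.12] are

$$d-1\le\rho(\mathbb R^d_\infty)\le d,\qquad \sqrt d\le\rho(\mathbb R^d_2)\le\frac d{d-1}\sqrt{5d}.$$

The Euclidean lower bound comes from the regular simplex and improves to $\sqrt{d+1}$ for even d. Hu, Klee and Larman proved that the regular simplex is extremal when d = 2, and suggested that it might always be so. We know of no later improvement of these estimates.

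We prove that for d ≥ 2,

$$\rho(\mathbb R^d_\infty)=\frac{d-1+\sqrt{(d-1)^2+4}}2 \tag{1}$$

and

$$\rho(\mathbb R^d_2)^2=\begin{cases}d+1&\text{for even } d,\\[1mm] d+\dfrac{2}{4-\sigma^2}&\text{for odd } d,\end{cases}\qquad\text{where }\ \sigma=\sqrt{1+\frac1d}-1. \tag{2}$$

Thus the suggestion is correct in every even dimension and incorrect in every odd dimension d ≥ 3. For example, $\rho(\mathbb R^3_2)^2=(39+24\sqrt3)/23=3.503\ldots$, whereas the center of the regular tetrahedron gives 3. We also show that under (a) or (b) the distance δρ(C) can be replaced by ½δρ(C), and by no smaller multiple of δ.

Several ingredients come from earlier work. The reduction to unit vectors adapts Lemmas 5.1, 5.2 and 5.7 of [HKL]. The resulting set of barycenters is the zonoid trimmed region of level ½ in the sense of Koshevoy and Mosler [KM]. The Euclidean proof uses two standard devices of graph theory, averaging over bisections and deleting a vertex of large degree. Joós and Lángi [JL] noted a similar dependence on parity in a different problem, on circumradii of zonotopes. Phu studied points that are not midpoints of long segments [P1] and globally δ-convex functions [P2]. We have not been able to consult the full texts of those two papers, so we claim no priority for the factor ½ by itself. The principal results here are (1) and (2).

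The sections are: 1. Maxima; 2. Reduction to weighted unit vectors; 3. The max norm; 4. The Euclidean norm.

## 1. Maxima

STANDING HYPOTHESES: E is a normed space of finite dimension d, C is a body in E, and δ > 0.

By compactness of the unit sphere, a limit of midpoints of segments of length δ in C is again such a midpoint. Hence

$$\{c\in C:\ \mu(C,c)<\delta/2\}\ \text{ is open relative to } C. \tag{3}$$

**1.1 THEOREM.** *Suppose that* (a) *or* (b) *holds. Then for each value α of φ there is a point q ∈ C with φ(q) ≥ α and μ(C,q) ≤ δ/2. In particular, ξ(C,q) ≤ ½δρ(C).*

*Proof.* Let A = {x ∈ C : φ(x) ≥ α}, and suppose that μ(C,x) > δ/2 for all x ∈ A. Let F be a face of C of least dimension that meets A, with F = C allowed. A segment in C whose midpoint lies in F is contained in F. Thus F is not a point, and passing from C to F does not change μ on F. The relative boundary of F misses A. Replacing C by F and E by the affine hull of F, we may assume that

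$$\emptyset\ne A\subset\operatorname{int}C .$$

Under either hypothesis φ is midpoint δ-quasiconvex, which gives the following rule:

$$x\in A,\quad p\in C\setminus A,\quad \|x-p\|\ge\delta/2,\quad 2x-p\in C\quad\Longrightarrow\quad 2x-p\in A. \tag{4}$$

We show that A contains a largest open ball, and then use (4) to produce a larger one.

*The set A contains an open ball.* Take q ∈ A. On the compact convex set D = {u : q ± u ∈ C}, the norm attains its maximum at an extreme point u, and ‖u‖ > δ/2. One of q ± u lies on ∂C, say p = q − u. By (4), q + u ∈ A ⊂ int C.

The point p is extreme in C. Otherwise p ± v ∈ C for arbitrarily small v ≠ 0, and for small enough such v we would have u ± v ∈ D. By (3), p therefore has an open neighborhood V that misses A. Shrink V so that ‖q − y‖ ≥ δ/2 and 2q − y ∈ C for all y ∈ V. By (4), A contains the nonempty open set 2q − (V ∩ int C).

*The set A contains a largest open ball.* Choose open balls $B(q_k,r_k)\subset A$ whose radii are nondecreasing and tend to the supremum r of all possible radii. We claim that the centers are bounded. This is clear under (a).

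Under (b), suppose that along a subsequence $\|q_k\|\to\infty$ and
$$w_k=(q_k-q_1)/\|q_k-q_1\|\to w .$$
Then w is a recession direction of C. By convexity, C contains the ball of radius $r_1$ about each point of $[q_1,q_k]$. Hence $q_k-\frac\delta2w\in C$ for some large k. Since C contains no line, $p=q_k-tw\in\partial C$ for some t ≥ δ/2. The sequence φ(p + jtw), j = 0, 1, 2, …, is convex and bounded above, so it is nonincreasing. Thus $\varphi(p)\ge\varphi(q_k)\ge\alpha$, contrary to A ⊂ int C.

We may therefore assume that $q_k\to q$. Then r is finite because C ≠ E, and B(q,r) ⊂ A.

*The ball can be enlarged.* Put t = μ(C,q) > δ/2. Choose a unit vector e with p = q − te ∈ ∂C and q + te ∈ C. Let ε = min{r, t − δ/2} and

$$B'=B\Big(q+\frac{r-\varepsilon}2\,e,\ \frac{r+\varepsilon}2\Big).$$

Then q ∈ B′ ⊂ B(q,r), and every point of B′ is at distance at least t − ε ≥ δ/2 from p. The ball B″ = 2B′ − p contains q + te, and (4) gives B″ ∩ C ⊂ A ⊂ int C. So the connected set B″ meets C and misses ∂C. It follows that B″ ⊂ C, and hence B″ ⊂ A. Its radius is r + ε, a contradiction. □

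The conclusions cannot be made strict. To see this, take C = [0,3] and δ = 2, and let φ be the indicator function of {1,2}. Moreover, the constant is optimal for every body.

**1.2 THEOREM.** *If 0 < θ < ½ρ(C), there are a number δ > 0 and a bounded continuous midpoint δ-convex function on C whose only maximizer c satisfies ξ(C,c) > θδ.*

*Proof.* Choose a nonextreme c with ξ(C,c) > 2θμ(C,c), and then δ with 2μ(C,c) < δ < ξ(C,c)/θ. As in [HKL, §4], we use a small peak, φ(x) = max{0, ε − ‖x − c‖}. By (3), for small ε > 0 this nonnegative function vanishes at the midpoint of every segment in C of length at least δ. It is therefore midpoint δ-convex. □

## 2. Reduction to weighted unit vectors

A *system* in E consists of unit vectors $z_0,\dots,z_d$, not necessarily distinct, and positive weights $\lambda_0,\dots,\lambda_d$ with

$$\sum\lambda_i=1,\qquad\sum\lambda_iz_i=0 .$$

For $x\in\mathbb R^{d+1}$ put $z(x)=\sum x_iz_i$. Call x a *half* if $0\le x_i\le\lambda_i$ for all i and $\sum x_i=\frac12$. The *radius* of the system is

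$$R=\max\{\|2z(x)\|:\ x\text{ is a half}\}.$$

The halves form a polytope, and the maximum is attained at a vertex. At a vertex, at most one index i satisfies $0<x_i<\lambda_i$. If x is a half, then so is λ − x, and z(λ − x) = −z(x). Hence

$$\pm2z(x)\in\operatorname{conv}\{z_0,\dots,z_d\}\qquad\text{for every half } x. \tag{5}$$

**2.1 LEMMA.** (i) *If every system in E has radius at least $R_0>0$, then $\rho(E)\le1/R_0$.*

(ii) *If a system has radius R and its vectors are the vertices of a d-simplex Z, then ξ(Z,0) = 1 and μ(Z,0) = R. Hence ρ(E) ≥ 1/R.*

*Proof.* For (i), consider c ∈ C with ξ(C,c) > 0. Normalize so that c = 0 and ξ(C,0) = 1, and let B be the closed unit ball. An extreme point of C ∩ B lying in the interior of B would be extreme in C. So all extreme points of C ∩ B are unit vectors. By the theorems of Minkowski and Carathéodory, 0 is a convex combination, with positive weights, of at most d + 1 of them. Repeating vectors and splitting their weights if necessary, we obtain a system in C. By (5), $\mu(C,0)\ge R_0$.

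For (ii), it is clear that ξ(Z,0) = 1, and (5) gives μ(Z,0) ≥ R. If ±y ∈ Z, write y = 2z(x) and −y = 2z(x′), where x and x′ are nonnegative with coordinate sum ½. Uniqueness of the barycentric coordinates of 0 gives x + x′ = λ. So x is a half and ‖y‖ ≤ R. □

## 3. The max norm

**3.1 THEOREM.** *For d ≥ 2, the value of $\rho(\mathbb R^d_\infty)$ is given by* (1).

*Proof.* Let θ ∈ (0,1) solve θ² + (d − 1)θ = 1. Then 1/θ is the right side of (1), and

$$\theta+(d-1)\frac{\theta}{1+\theta}=1. \tag{6}$$

Suppose that some system has R < θ. Assign each index i to one coordinate in which $z_i$ equals ±1. This divides the d + 1 indices into at most d nonempty classes.

Consider the class assigned to coordinate j. Let P and N be the total weights of its members with jth coordinate +1 and −1, respectively. If P ≥ ½, a half supported on the first group gives R ≥ 1. Hence P < ½, and likewise N < ½. Form a half by taking the full weights in the first group, nothing in the second, and the fraction (½ − P)/(1 − P − N) of every other weight. The sum of $\lambda_iz_i$ over these other indices has jth coordinate N − P. Therefore

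$$R\ge2P+\frac{(1-2P)(N-P)}{1-P-N}=P+N+\frac{(P-N)^2}{1-P-N}.$$

So every class has weight less than θ. For a class with the single member i, the last expression is $\lambda_i/(1-\lambda_i)$, and so $\lambda_i<\theta/(1+\theta)$.

Let k be the number of classes with at least two members. Then k ≥ 1, and there are at most d + 1 − 2k other classes. Since θ ≤ 2θ/(1 + θ),

$$1<k\theta+(d+1-2k)\frac\theta{1+\theta}\le\theta+(d-1)\frac\theta{1+\theta},$$

contrary to (6). Lemma 2.1(i) now gives $\rho(\mathbb R^d_\infty)\le1/\theta$.

For the reverse inequality, let $e_1,\dots,e_d$ be the standard basis and $v=\theta(e_1+\dots+e_{d-1})$. Take

$$z_j=(1+\theta)e_j-v\quad(1\le j<d),\qquad z_d=e_d-v,\qquad z_0=-e_d-v .$$

These are affinely independent unit vectors. By (6), they form a system with weights $\lambda_0=\lambda_d=\theta/2$ and $\lambda_j=\theta/(1+\theta)$ for 1 ≤ j < d. For a half x, the coordinates of 2z(x) are $2(1+\theta)x_j-\theta$ for 1 ≤ j < d, and $2(x_d-x_0)$. All lie in [−θ,θ], so Lemma 2.1(ii) finishes the proof. □

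## 4. The Euclidean norm

Fix a system in $\mathbb R^d_2$, numbered so that $\lambda_0\le\lambda_1\le\dots\le\lambda_d$. Define

$$W(x)=\Big(\sum x_i\Big)^2-\|z(x)\|^2=\sum_{i,j}x_ix_j\big(1-\langle z_i,z_j\rangle\big).$$

The diagonal terms vanish, so W is affine in each coordinate separately. The numbers $w_{ij}=\lambda_i\lambda_j(1-\langle z_i,z_j\rangle)$ are nonnegative and satisfy $\sum_jw_{ij}=\lambda_i$. We regard them as the edge weights of a graph. For a set A of indices, put

$$\lambda(A)=\sum_{i\in A}\lambda_i,\qquad W(A)=\sum_{i,j\in A}w_{ij},\qquad\Gamma(A)=\sum_{i\in A,\ j\notin A}w_{ij}=\lambda(A)-W(A).$$

Thus $W(A)=W(x^A)$, where $x^A$ agrees with λ on A and vanishes elsewhere. Also $\Gamma(A)=\Gamma(A^c)$.

The first two lemmas show that a small radius forces all the cuts Γ(A) to be small. The third supplies large cuts.

**4.1 LEMMA.** *Suppose that 0 < κ < 1 − R² and a = λ(A) ≥ ½.*

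(i) *W(A) > κa². Consequently 4Γ(B) < 1/κ for every set B of indices.*

(ii) *There is an index k ∈ A such that, for $0\le p\le\lambda_k$, lowering the kth coordinate of $x^A$ by p gives a vector x with W(x) ≤ W(A)(1 − 2p/a).*

(iii) *If this index satisfies $\lambda_k\ge a-\frac12$, then a < 1 and $W(A)>\dfrac{\kappa a}{4(1-a)}$.*

*Proof.* Every half x satisfies W(x) ≥ (1 − R²)/4 > κ/4. Applying this to $x^A/(2a)$ gives W(A) > κa². Hence Γ(A) < a − κa² ≤ 1/(4κ). One of B and $B^c$ has weight at least ½, so (i) follows.

The numbers $g_i=\lambda_i^{-1}\sum_{j\in A}w_{ij}$ satisfy $\sum_{i\in A}\lambda_ig_i=W(A)$. So $g_k\ge W(A)/a$ for some k ∈ A. Lowering the kth coordinate by p lowers W by exactly $2pg_k$, which proves (ii).

For (iii), take p = a − ½. The resulting vector is a half, so κ/4 < W(A)(1 − a)/a. □

The hypothesis of (iii) may fail. However, a tangent line to the bound in (iii) remains a valid lower bound as long as no weight in A is too small.

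**4.2 LEMMA.** *Suppose that 0 < κ < 1 − R² and 0 < s < 1, and put β = (1 + s)/2. If a = λ(A) ≥ ½ and $\lambda_i\ge\frac23s(1+s)$ for all i ∈ A, then*

$$W(A)>b\,(a-\beta^2),\qquad\text{where } b=\frac{\kappa}{(1-s)^2}.$$

*Proof.* For t < 1 we have the identity

$$\frac{\kappa t}{4(1-t)}=b\Big(t-\beta^2+\frac{(\beta-t)^2}{1-t}\Big). \tag{7}$$

We use induction on |A|. Take k from Lemma 4.1(ii) and put $p=\lambda_k$. If p ≥ a − ½, the assertion follows from 4.1(iii) and (7). This includes the case |A| = 1.

Otherwise A′ = A ∖ {k} has weight a′ = a − p > ½, and 0 < W(A′) ≤ W(A)(a − 2p)/a. In particular a > 2p, and it suffices to prove that

$$\Delta:=aW(A')/b-(a-2p)(a-\beta^2)>0 .$$

Note that

$$a(a'-\beta^2)-(a-2p)(a-\beta^2)=p\,(a-2\beta^2). \tag{8}$$

If a ≥ 2β², then Δ > 0 by (8) and the inductive hypothesis for A′.

If a < 2β², then

$$a'-\tfrac12<s+\tfrac12s^2-p\le\tfrac23s(1+s),$$

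because $p\ge\frac23s(1+s)$. Thus 4.1(iii) applies to A′. Put X = β − a′, so that a − 2β² = p − X − βs. Using (7), (8) and a/(1 − a′) ≥ 1, we obtain

$$\Delta>X^2+p(p-X-\beta s)=\Big(X-\frac p2\Big)^2+p\Big(\frac34p-\beta s\Big)\ge0,$$

since $p\ge\frac23s(1+s)=\frac43\beta s$. □

**4.3 LEMMA.** *Let I be a nonempty set of indices of even cardinality. Form a random set A by choosing |I|/2 members of I uniformly, and including each index outside I independently with probability ½. Then*

$$4\,\mathbb E\,\Gamma(A)\ge1+\frac{1-2\lambda(I^c)}{|I|-1}.$$

*Proof.* A pair of indices in I is separated with probability $\frac12+\frac1{2(|I|-1)}$, and any other pair with probability ½. Since $\sum_{i<j}w_{ij}=\frac12$, we get $4\,\mathbb E\,\Gamma(A)=1+W(I)/(|I|-1)$. Finally,
$$W(I)=\lambda(I)-\Gamma(I^c)\ge\lambda(I)-\lambda(I^c)=1-2\lambda(I^c).\qquad\square$$

**4.4 THEOREM.** *If d ≥ 2 is even, then $\rho(\mathbb R^d_2)=\sqrt{d+1}$.*

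*Proof.* Suppose that a system has R² < 1/(d + 1). Put κ = d/(d + 1) and $s=\lambda_0$, so that s ≤ 1/(d + 1). Take the random set A of Lemma 4.3 with I = {1, …, d}, and replace it by its complement whenever its weight is less than ½. This does not change Γ(A). By 4.3 and 4.1(i),

$$1+\frac{1-2s}{d-1}\le4\,\mathbb E\,\Gamma(A)<1+\frac1d . \tag{9}$$

Hence s > 1/(2d). Therefore (1 − s)² < (1 − 1/(2d))² ≤ κ, and b = κ/(1 − s)² exceeds 1.

Write a = λ(A). Given the bisection of I, let D be the difference between the weights of its two parts. Then 2a − 1 equals |D + s| or |D − s|, each with probability ½. It follows that $\mathbb Ea\ge\beta=(1+s)/2$.

All weights are at least s, and $s\ge\frac23s(1+s)$. So Lemma 4.2 gives Γ(A) < bβ² − (b − 1)a. Taking expectations,

$$4\,\mathbb E\,\Gamma(A)<4\beta-4b\beta(1-\beta)=2(1+s)-\frac d{d+1}\cdot\frac{1+s}{1-s}.$$

Comparing this with the left side of (9) and clearing denominators, we find that

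$$0>d(d-1)(1+s)-(d+1)(1-s)(d-2+2ds)=2(1-ds)\big(1-(d+1)s\big).$$

This is impossible for s ≤ 1/(d + 1). Lemma 2.1(i) yields the upper bound.

The lower bound is [HKL, 5.8], and it is quickly recovered here. For the regular simplex with equal weights, $\|\sum t_iz_i\|^2=(1+1/d)\sum t_i^2$ whenever $\sum t_i=0$. At a vertex x of the polytope of halves, t = 2x − λ has one zero coordinate and d coordinates ±1/(d + 1). Since 2z(x) = z(t), we get R² = 1/(d + 1). □

In odd dimensions the extremal system has one weight smaller than the rest. For the next two results, d ≥ 3 is odd, m = (d + 1)/2, and σ is as in (2). Thus

$$(1+\sigma)^2=1+\frac1d,\qquad d=\frac1{\sigma(2+\sigma)},\qquad0<\sigma<0.155 .$$

**4.5 LEMMA.** *There is a system in $\mathbb R^d_2$ with affinely independent vectors and R² = σ(2 − σ).*

*Proof.* Let e be a unit vector. Let $u_1,\dots,u_d$ be unit vectors forming a regular simplex centered at the origin of $e^\perp$. Put

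$$z_0=e,\quad\lambda_0=\frac\sigma{1+\sigma};\qquad z_i=-\sigma e+\sqrt{1-\sigma^2}\,u_i,\quad\lambda_i=\ell=\frac1{d(1+\sigma)}\quad(1\le i\le d).$$

This is a system with affinely independent vectors. It satisfies

$$m\ell=\frac{1+\sigma}2,\qquad(m-1)\ell+\lambda_0=\frac{1-\sigma}2 .$$

These equations show that no vertex x of the polytope of halves has $0<x_0<\lambda_0$, since its other coordinates would all be 0 or ℓ. Replacing x by λ − x if necessary, we may assume that $x_0=0$. Then x is obtained from $x^A$, for some m-subset A of {1, …, d}, by lowering one coordinate by σ/2.

For distinct i, j ≥ 1 we have $1-\langle z_i,z_j\rangle=(1-\sigma^2)d/(d-1)$. Therefore

$$W(A)=m(m-1)\ell^2(1-\sigma^2)\frac d{d-1}=\frac{1-\sigma^2}4 .$$

By symmetry, equality holds in the computation of 4.1(ii) for every k ∈ A. Hence W(x) = W(A)(1 − σ)/(1 + σ) = (1 − σ)²/4, and ‖2z(x)‖² = 1 − (1 − σ)² at every vertex x. □

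**4.6 THEOREM.** *If d ≥ 3 is odd, then*

$$\rho(\mathbb R^d_2)^2=\frac1{\sigma(2-\sigma)}=d+\frac2{4-\sigma^2}.$$

*Proof.* The second equality follows from d = 1/(σ(2 + σ)). By Lemmas 2.1 and 4.5, it remains to exclude a system with R² < σ(2 − σ). For such a system, Lemmas 4.1 and 4.2 apply with κ = (1 − σ)².

Let A be a uniformly chosen m-subset of {1, …, d}, and let a = λ(A). The set A is the side not containing 0 in a uniform bisection of all the indices. So Lemma 4.3 gives

$$4\,\mathbb E\,\Gamma(A)\ge1+\frac1d=(1+\sigma)^2 . \tag{10}$$

*The weight $\lambda_0$ is small.* Suppose that $\lambda_0\ge\frac23\sigma(1+\sigma)$. Apply Lemma 4.2, with s = σ and b = 1, to a side of the cut having weight at least ½. It gives 4Γ(A) < (1 + σ)² for every A, contrary to (10). Hence

$$\lambda_0<\tfrac23\sigma(1+\sigma). \tag{11}$$

It follows that

$$2\,\mathbb Ea=(1+\sigma)^2(1-\lambda_0)>1+\tfrac43\sigma-\sigma^2-2\sigma^3-\tfrac23\sigma^4>1+\tfrac98\sigma. \tag{12}$$

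The last step uses $\sigma+2\sigma^2+\frac23\sigma^3<0.206<\frac5{24}$.

*The other weights are not small.* Lemma 4.3 with I = {2, …, d}, together with 4.1(i), gives

$$1-2(\lambda_0+\lambda_1)<(d-2)\Big(\frac1\kappa-1\Big)=\frac{2-9\sigma+2\sigma^3}{2-3\sigma+\sigma^3}<1-3\sigma-4\sigma^2 .$$

The last inequality holds because

$$(1-3\sigma-4\sigma^2)(2-3\sigma+\sigma^3)-(2-9\sigma+2\sigma^3)=\sigma^2+11\sigma^3-3\sigma^4-4\sigma^5>0 .$$

Thus $\lambda_0+\lambda_1>\frac32\sigma+2\sigma^2$, and by (11),

$$\lambda_1>\tfrac56\sigma+\tfrac43\sigma^2. \tag{13}$$

*The final average.* Put $\eta=\frac12\sigma+\frac1{16}\sigma^2$, so that 1 + η = (1 + σ/4)². By (10) and (12),

$$\mathbb E\big[4\Gamma(A)+4\eta a\big]>T:=(1+\sigma)^2+2\eta\big(1+\tfrac98\sigma\big). \tag{14}$$

We contradict (14) by showing that 4Γ(A) + 4ηa < T for every A ⊂ {1, …, d}.

Suppose first that a ≥ ½. Take s = 5σ/(4 + σ). Since s < 5σ/4, (13) gives

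$$\tfrac23s(1+s)<\tfrac56\sigma+\tfrac{25}{24}\sigma^2<\lambda_1 .$$

As 0 ∉ A, Lemma 4.2 applies. For this s we have b = 1 + η and $4b\beta^2=(1+\frac32\sigma)^2$. Therefore

$$4\Gamma(A)+4\eta a=4\big(ba-W(A)\big)<\big(1+\tfrac32\sigma\big)^2=T-\tfrac9{64}\sigma^3<T .$$

Suppose next that a < ½, and put a′ = 1 − a. Applying 4.1(i) to $A^c$, we get

$$4\Gamma(A)+4\eta a<4\eta+4(1-\eta)a'-4\kappa a'^2\le4\eta+\frac{(1-\eta)^2}\kappa .$$

The right side is less than T. Indeed,

$$\begin{aligned}\kappa(T-4\eta)-(1-\eta)^2&=(1-\sigma^2)^2-1+\eta\Big[2-\eta-\big(2-\tfrac94\sigma\big)(1-\sigma)^2\Big]\\&=-2\sigma^2+\sigma^4+\eta\Big[\tfrac{23}4\sigma-\tfrac{105}{16}\sigma^2+\tfrac94\sigma^3\Big],\end{aligned}$$

and this is positive because η > σ/2 and the last bracket exceeds 4σ. □

Combining these values with Section 1 gives the maximum theorem in its sharp form for the two norms.

**4.7 COROLLARY.** *Let d ≥ 2, let E be $\mathbb R^d_\infty$ or $\mathbb R^d_2$, and let ρ(E) have the value given by* (1) *or* (2)*, respectively. Suppose that δ > 0 and that a body C ⊂ E and a function φ satisfy* (a) *or* (b)*. Then each value of φ is equaled or exceeded at a point q with*

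$$\xi(C,q)\le\tfrac12\,\delta\rho(E).$$

*For each d and δ this bound is the least possible, even for continuous midpoint δ-convex functions on simplices.*

*Proof.* The bound follows from Theorems 1.1, 3.1, 4.4 and 4.6. In each case ρ(E) is attained by a simplex. Apply Theorem 1.2 to that simplex, and rescale to obtain the prescribed δ. □
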